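\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\TT}{\mathbb T}
\newcommand{\vp}{\varphi}
\newcommand{\ee}{\varepsilon}
\newcommand{\cK}{\mathcal K}
\newcommand{\sR}{\mathsf R}
\newcommand{\sW}{\mathsf W}
\newcommand{\nz}{\nabla_{\zeta}}
\newcommand{\br}[1]{\langle #1\rangle}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\divo}{div}
\DeclareMathOperator{\tr}{tr}

\title{When Does Temporal Difference Learning Need the Drift?\\
Sharp Dimension Thresholds for Independent Transitions}
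\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time policy evaluation from $n$ independent transitions of an elliptic diffusion on the $d$-dimensional torus. Kobeissi and Bach obtained a mean squared error of order $n^{-1}$ for a TD(0) method which knows the drift, and $n^{-2/3}$ for one which does not. We determine how much of this gap is unavoidable. For drifts with $p$ bounded derivatives, the model-free minimax rate for learning the continuous-time TD(0) limit is $n^{-1}$ if $d\le4p+4$, it is $n^{-(8p+8)/(4p+4+d)}$ if $4p+4\le d\le4p+8$, and it is $n^{-(2p+2)/(2p+3)}$ in all higher dimensions. In the first two regimes we attain it by stitching independent transitions end to end. The lower bound allows adaptive time steps and a known diffusion matrix. It comes from a drift whose fast oscillations conceal its probability current.
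\end{abstract}

\section{Introduction}
Let $V$ be the value function of a diffusion on $\TT^d=\RR^d/\ZZ^d$, with reward $r$ and discount rate $\rho>0$:
\begin{equation}\label{eq:V}
V(x)=\EE\Big[\int_0^\infty e^{-\rho t}r(X_t)\,dt\,\Big|\,X_0=x\Big],
\qquad dX_t=b(X_t)\,dt+\sigma(X_t)\,dW_t .
\end{equation}
Kobeissi and Bach \cite{KB} learn a linear approximation of $V$ from independent transitions with vanishing time steps $\Delta t$. The usual temporal difference has a variance of order $1/\Delta t$. They remove the divergent part with a correction that uses $b$, and this improves the rate of their regularised method from $n^{-2/3}$ to $n^{-1}$.

We ask whether the drift is needed for this improvement, when the learner has the same independent transitions and may process them in any way. The answer depends on the dimension of the state, although the target is a fixed finite-dimensional vector. For Lipschitz drifts, the rate $n^{-1}$ is attainable without the drift up to dimension eight, and it is not attainable from dimension nine on.

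\subsection{Definitions of the main objects}
\paragraph{The target.}
Put $a=\sigma\sigma^\top/2$. Let $G=\tr(aD^2)+b\cdot\nabla$ be the generator, $P_t$ the semigroup and $m$ the invariant density. For features $\vp:\TT^d\to\RR^{d_\theta}$ and $v(x,\theta)=\theta^\top\vp(x)$, the limit of TD(0) identified in \cite{KB} is
\begin{equation}\label{eq:target}
\theta^*=H^{-1}\bar r,\qquad
H=\EE_m\big[\vp\,(\rho\vp-G\vp)^\top\big],\qquad \bar r=\EE_m[r\vp].
\end{equation}
It is the Galerkin solution of $\rho V-GV=r$.

\paragraph{The risk.}
A \emph{method} chooses $n$ time steps in $(0,\tau]$, receives one transition for each of them, and returns $\widehat\theta$. Its risk is the supremum of $\EE|\widehat\theta-\theta^*|^2$ over the dynamics allowed in Section~\ref{sec:ass}. We write $\mathfrak R(n,\tau)$ for the infimum of the risk over all methods. The drift has $p\ge0$ bounded derivatives, and we set $\beta=p+1$.

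\subsection{Motivations}
Model-free analyses subsequent to \cite{KB} balance a discretisation bias $\Delta t^{\,s}$, for a scheme of order $s$, against a variance $1/(n\Delta t)$; see \cite{Zhu,MouZhu,Mou,Yao}. This gives $n^{-2s/(2s+1)}$, which is slower than $n^{-1}$ for every $s$. Such bounds do not tell us whether the loss belongs to the methods or to the data. The distinction matters when one has to decide whether a model of the drift is worth acquiring. The same question arises for $H$, which contains the Galerkin matrix used in data-driven approximation of generators \cite{Klus}.

\subsection{Main contributions}
Under a nondegeneracy condition on the features, we prove that, uniformly in $1/n\le\tau\le1$,
\begin{equation}\label{eq:main}
\mathfrak R(n,\tau)\asymp
\mathfrak r(n,\tau):=\frac1{n\tau}
+\min\Big\{n^{-\frac{8\beta}{4\beta+d}},\;n^{-\frac{2\beta}{2\beta+1}}\Big\}.
\end{equation}
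There are no logarithmic factors, including at the thresholds. Taking $\tau=1$ gives Table~\ref{tab} and the following conclusions.
\begin{itemize}
\item A model-free method can match the known-drift rate $n^{-1}$ if and only if $d\le4p+4$ (Theorems~\ref{thm:upper} and~\ref{thm:lower}).
\item For $2\le d<4p+8$, our estimator of $H$ is polynomially better than every estimator which adds up one contribution per transition, whatever its order of discretisation (Proposition~\ref{prop:add}).
\item The exponent $2/3$ of standard TD(0) is minimax optimal exactly when $p=0$ and $d\ge8$ (Corollary~\ref{cor:td}).
\end{itemize}

\begin{table}[h]
\centering
\begin{tabular}{lccccc}
\toprule
Dimension $d$ & $\le4p+4$ & $4p+5$ & $4p+6$ & $4p+7$ & $\ge4p+8$\\
\midrule
Bounded drift ($p=0$) & $1$ & $8/9$ & $4/5$ & $8/11$ & $2/3$\\
Lipschitz drift ($p=1$) & $1$ & $16/17$ & $8/9$ & $16/19$ & $4/5$\\
\bottomrule
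\end{tabular}
\caption{The exponent $s$ such that $\mathfrak R(n,1)\asymp n^{-s}$.}\label{tab}
\end{table}

\section{Assumptions}\label{sec:ass}
\paragraph{The observations.}
We use the real-world transitions of \cite{KB}, started from the invariant law.
\begin{enumerate}[label=\textbf{A\arabic*}]
\item\label{A1} At round $k$, the learner chooses $\Delta t_k\in(0,\tau]$, possibly at random and using earlier observations. A fresh stationary copy of \eqref{eq:V} is run for a time $\Delta t_k$. The learner sees its endpoints $X_k,X_k'$ and a reward $R_k$. The reward is either instantaneous, $R_k=r(X_k)$, or the average of $r$ along the path.
\end{enumerate}

\paragraph{The dynamics and the features.}
Fix an integer $p\ge0$ and $\Lambda\ge1$.
\begin{enumerate}[label=\textbf{A\arabic*},start=2]
\item\label{A2} The coefficients are smooth, with $\|b\|_{C^p}\le\Lambda$, $\|a\|_{C^{p+1}}\le\Lambda$ and $a\ge\Lambda^{-1}I$.
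\item\label{A3} The functions $r$ and $\vp$ are fixed and smooth, and the coordinates of $\vp$ are linearly independent.
\end{enumerate}
The risk is a supremum over \ref{A2}, so higher derivatives of $b$ and $a$ may be arbitrarily large. The positive constants $c,C$ depend only on $d,p,\Lambda,\rho,r,\vp$, and $n$ is assumed to exceed a constant of the same kind.

The symmetric part of $H$ is $\EE_m[\rho\vp\vp^\top+D\vp\,a\,D\vp^\top]$, and $m$ is bounded below uniformly (Appendix~\ref{app:not}). We may therefore fix $\lambda_0,M_0>0$ such that $H+H^\top\ge2\lambda_0I$ and $|\theta^*|\le M_0$ under \ref{A2}.

\paragraph{Nondegeneracy.}
Let $H_\circ,\theta_\circ$ be the values of $H,\theta^*$ for $b=0$ and $a=I$. The last assumption is used only for lower bounds.
\begin{enumerate}[label=\textbf{A\arabic*},start=4]
\item\label{A4} For some $i$ and $x$, the vectors $\nabla\vp_i(x)$ and $\nabla_xv(x,\theta_\circ)$ are linearly independent.
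\end{enumerate}
It holds in every dimension $d\ge2$ for $r=1$ and $\vp=(1+\cos2\pi x_1,\cos2\pi x_2)$, since $v(\cdot,\theta_\circ)$ is then a nonzero multiple of $\vp_1$.

\section{Preliminary results}
Fix two coordinates $f,g$ of $\vp$. Brackets and adjoints refer to Lebesgue measure. The difficult part of an entry of $H$ is $D(0)=\br{mf,Gg}$, the limit of
\[
D(t)=t^{-1}\br{mf,(P_t-I)g}.
\]
Averaging $f(X)(g(X')-g(X))/t$ over $\nu$ transitions of step $t$ gives an unbiased estimate $\widehat D(t)$, with variance at most $C/(\nu t)$. Define
\[
U=\frac{f(X)-f(X')}{\sqrt t},\quad Y=\frac{g(X')-g(X)}{\sqrt t},\quad
u_t=\frac{(P_t^*-I)(mf)}{\sqrt t},\quad w_t=\frac{(P_t-I)g}{\sqrt t}.
\]
Stationarity and It\^o's formula give, for $t\le1$ and bounded $h$,
\begin{equation}\label{eq:UY}
\EE[Uh(X')]=\br{u_t,h},\qquad \EE[Y|X]=w_t(X),\qquad \EE[U^2]+\EE[Y^2|X]\le C.
\end{equation}
Since $P_{2t}=P_t^2$, we have the exact identity
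\begin{equation}\label{eq:double}
D(t)=D(2t)-\tfrac12Q(t),\qquad Q(t)=\br{u_t,w_t}.
\end{equation}
The effect of halving the time step is thus an inner product of two functions, each observed with \emph{bounded} variance. The next proposition, proved in Appendix~\ref{app:reg}, gives their regularity. We write $\|\cdot\|_{s,q}$ for the norm of $W^{s,q}$. Let $\gamma_0,\dots,\gamma_p$ solve the Vandermonde system $\sum_i\gamma_i2^{ij}=\mathbf 1_{j=0}$ for $0\le j\le p$.

\begin{proposition}\label{prop:reg}
For $0<t\le1$,
\begin{equation}\label{eq:reg}
\|u_t\|_4+\|w_t\|_\infty\le C\sqrt t,\qquad
\|u_t\|_{\beta,2}+\|w_t\|_{\beta,2}\le C,\qquad
\|w_t\|_{\beta+1,2}\le C/\sqrt t,
\end{equation}
and $|D(t)-D(0)|\le Ct$. If $2^pt\le1$, then
\begin{equation}\label{eq:rich}
\Big|D(0)-\sum_{i=0}^p\gamma_iD(2^it)\Big|\le Ct^\beta.
\end{equation}
\end{proposition}

\section{Optimal Rates in the Linear Setting}
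\subsection{Stitching independent transitions}
Let $N$ be a power of two, and partition $\TT^d$ into cubes of side $1/N$. Let $\Pi_N$ be the orthogonal projection of $L^2$ onto piecewise polynomials of degree at most $\beta$, and $K_N$ its kernel. Suppose that we have a rough estimate $\widehat m$ of $m$, computed from other data, such that
\begin{equation}\label{eq:pilot}
\|1-m/\widehat m\|_\infty\le n^{-1/10},\qquad \|\widehat m\|_{\beta,4}\le C.
\end{equation}
Take eight independent batches $B_1,\dots,B_8$, each of $\nu$ transitions of step $t$, and powers of two $M\le N$. Put $K^l=K_M$ for $l\le6$ and $K^7=K_N$. Starting from $w^0=0$, compute
\begin{equation}\label{eq:stitch}\tag{Stitch}
\begin{aligned}
w^l&=w^{l-1}+\frac1\nu\sum_{i\in B_l}K^l(\cdot,X_i)\,
\frac{Y_i-w^{l-1}(X_i)}{\widehat m(X_i)},\qquad 1\le l\le7,\\
\widehat Q(t)&=\frac1\nu\sum_{i\in B_8}U_i\,w^7(X_i').
\end{aligned}
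\end{equation}
The last line joins each transition of $B_8$ to transitions which start near its endpoint. The six coarse steps reduce the effect of the error in $\widehat m$. The fine partition may have more cells than there are observations.

\begin{proposition}\label{prop:stitch}
If $\widehat m$ is fixed and satisfies \eqref{eq:pilot}, and $M^d\le\nu$, then
\begin{align*}
|\EE\widehat Q(t)-Q(t)|&\le
C\Big[N^{-2\beta}\min\Big(1,\frac1{N\sqrt t}\Big)
+M^{-2\beta}\big(n^{-1/10}+M^{-1}\big)+n^{-3/5}\Big],\\
\Var\widehat Q(t)&\le C\Big(\frac t\nu+\frac{N^d}{\nu^2}\Big).
\end{align*}
\end{proposition}

The variance stays bounded as $t\to0$. With $t_j=2^{-j}\tau$ and $J\ge p$, equations \eqref{eq:double} and \eqref{eq:rich} lead to the estimator
\begin{equation}\label{eq:est}
\widehat D(0)=\widehat D(\tau)-\frac12\sum_{j=1}^J\bar\gamma_j\widehat Q(t_j),
\qquad \bar\gamma_j=\sum_{i=0}^{\min(p,J-j)}\gamma_i .
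\end{equation}
We use it for $d<4\beta+4$. In higher dimensions we simply insert empirical means into \eqref{eq:rich}. We then solve the empirical version of \eqref{eq:target}, as in least-squares TD \cite{BB}. All parameters are specified in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Assume \ref{A1}--\ref{A3} and $1/n\le\tau\le1$. This method uses deterministic time steps, uses neither $b$ nor $\sigma$, and satisfies, for both types of reward,
\[
\EE|\widehat\theta-\theta^*|^2+\EE|\widehat H-H|^2\le C\,\mathfrak r(n,\tau).
\]
\end{theorem}

\subsection{A matching lower bound}
\begin{theorem}\label{thm:lower}
Assume \ref{A1}--\ref{A4}, with instantaneous rewards, and $1/n\le\tau\le1$. Even if $r$ and $a=I$ are known, every method satisfies
\[
\sup_{\|b\|_{C^p}\le1}\EE|\widehat\theta-\theta^*|^2\ge c\,\mathfrak r(n,\tau),
\]
where the supremum is over smooth drifts. The same bound holds for estimating $H$.
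\end{theorem}

The two theorems prove \eqref{eq:main}. The example after \ref{A4} has a constant reward, for which the two types of reward coincide. Hence Theorem~\ref{thm:upper} cannot be improved in general for averaged rewards either.

\subsection{Consequences for standard methods}
Call an estimator \emph{additive} if it has the form $\widehat H=\sum_k\Phi_k(X_k,X_k')$, with deterministic time steps and deterministic functions $\Phi_k$. Examples are the empirical matrices of least-squares TD and of first-order PhiBE \cite{Zhu}, and all their Richardson extrapolations.

\begin{proposition}\label{prop:add}
Under \ref{A1}--\ref{A4}, every additive estimator of $H$ has risk at least $c\,n^{-2\beta/(2\beta+1)}$.
\end{proposition}

Standard TD(0), projected on the ball of radius $M_0$, is
\[
\theta_{k+1}=\operatorname{Proj}\big(\theta_k-\alpha_k\delta_k\vp(X_k)\big),\qquad
\delta_k=\frac{v(X_k,\theta_k)-e^{-\rho\Delta t_k}v(X_k',\theta_k)}{\Delta t_k}-R_k .
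\]
\begin{corollary}\label{cor:td}
Assume \ref{A1}--\ref{A4}, with instantaneous rewards and $\tau=1$. With $\theta_0=0$, $\alpha_k=1/(\lambda_0(k+1))$ and $\Delta t_k=(k+1)^{-1/3}$, standard TD(0) has risk at most $Cn^{-2/3}$. This is the minimax rate if and only if $p=0$ and $d\ge8$.
\end{corollary}
The upper bound in this corollary is the argument of \cite{KB}, combined with Proposition~\ref{prop:reg}.

\section{Extensions and limitations}
\subsection{Extensions}
\paragraph{Reversible dynamics.}
If the process is known to be reversible, then $D(t)=\EE[UY]/2$, and $UY$ has bounded variance. Taking $t=1/n$ gives the rate $n^{-1}$ in every dimension. Without reversibility the same statistic estimates the symmetric part of $H$. The loss in \eqref{eq:main} therefore comes entirely from the antisymmetric part.

\subsection{Limitations}
\paragraph{The target.}
As in \cite{KB}, we measure the distance to $\theta^*$. Our lower bound does not apply under the additional promise that $V$ lies exactly in the span of the features.

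\paragraph{The observations.}
We assume exact stationary starts and exact transitions. Consecutive observations of one trajectory, or observations of an Euler scheme, form different experiments. When $r$ is not constant, an averaged reward carries extra information on the path, and we claim no lower bound for each such $r$.

\paragraph{The method.}
The estimator uses $p$ and the radius $M_0$. Its constants depend on $d$ and may be large. We have not tested it numerically.

\section{Related works}
\paragraph{Continuous-time policy evaluation.}
The observation model, the target and the two rates which prompted our question are from \cite{KB}. A martingale formulation of TD learning is developed in \cite{JZ}. High-order discretisations are studied in \cite{Zhu,MouZhu,Zheng}. Zhu \cite{Zhu} proves a sample complexity proportional to $1/\Delta t$ and emphasises its conflict with the discretisation error; the same conflict appears for control in \cite{Yao}. Mou \cite{Mou} obtains a statistical error of order $1/T$ for least-squares TD on a trajectory of length $T$. These works analyse specific methods. We know of no earlier result giving the model-free rate $n^{-1}$ for $\theta^*$ from independent transitions of a general non-reversible diffusion, or either threshold in \eqref{eq:main}.

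\paragraph{Inference for diffusions.}
Coefficients of scalar or reversible diffusions are estimated at a fixed time step in \cite{GHR,Nickl}. Nickl and Ray \cite{NR} treat drifts and their functionals under continuous observation. For finite chains, the cost of detecting irreversibility at limited time resolution is studied in \cite{Az}. Pavliotis and Stuart \cite{PS} showed that the time step decides whether an estimator sees the homogenised or the unhomogenised coefficients. This phenomenon, and the small-amplitude homogenisation formula \cite{Tartar}, guide our lower bound. Its proof uses the exponential conjugation of Davies \cite{Davies}, and an information argument close to those used for interactive testing \cite{Acharya}.

\paragraph{Quadratic functionals and multilevel methods.}
The exponent $8\beta/(4\beta+d)$ is classical for quadratic functionals \cite{BR,BM,Robins}. It appears here although $H$ is linear in $(m,ma,mb)$. Sample splitting and undersmoothing, as in \eqref{eq:stitch}, are standard for such functionals \cite{Robins,NRob}. Telescoping over time steps, and its combination with extrapolation, come from multilevel Monte Carlo \cite{Giles,LP}. There the levels are coupled along a common path, which our observations do not provide.

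\section{Conclusion}
With independent transitions, knowing the drift improves the rate of learning the TD(0) limit exactly when $d>4p+4$. Up to that dimension, there are enough pairs of nearby endpoints to correct the discretisation bias at no cost in the rate. Over the next three dimensions the correction is only partial. From dimension $4p+8$ on, no method improves on the rate of extrapolation, and for bounded drifts none improves on standard TD(0).

\appendix
\section{Notations and standard facts}\label{app:not}
The $C^p$ norm is the largest supremum norm of a derivative of order at most $p$, with the operator norm for matrices. Put $\tilde b=\divo a-b$, which is bounded in $C^p$. Then
\[
Gh=\divo(a\nabla h)-\tilde b\cdot\nabla h,\qquad G^*h=\divo(a\nabla h+\tilde bh).
\]
Harnack's inequality and elliptic regularity (\cite[Chapters 8--9]{GT}, \cite[Chapter 1]{BKRS}) give, uniformly under \ref{A2},
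\begin{equation}\label{eq:ell}
c\le m\le C,\qquad \|m\|_{\beta,q}\le C_q\ \ (q<\infty),\qquad
\|h\|_{p+2,2}\le C(\|Gh\|_{p,2}+\|h\|_2).
\end{equation}
For $T_t=P_t$ or $T_t=P_t^*$, we have the energy estimate
\begin{equation}\label{eq:energy}
\sup_{t\le1}\|T_th\|_{p,2}^2+\int_0^1\|T_th\|_{p+1,2}^2\,dt\le C\|h\|_{p,2}^2 .
\end{equation}
Indeed, differentiating the equation up to $p$ times and integrating by parts gives $\frac d{dt}\|T_th\|_{p,2}^2\le-c\|T_th\|_{p+1,2}^2+C\|T_th\|_{p,2}^2$. The Leibniz, H\"older and Gagliardo--Nirenberg inequalities give
\begin{equation}\label{eq:prod}
\|hh'\|_{\beta,2}\le C\big(\|h\|_{\beta,2}\|h'\|_\infty+\|h\|_4\|h'\|_{\beta,4}\big).
\end{equation}
Finally, the ranges of the $\Pi_N$ are nested. The kernel $K_N(x,y)$ is bounded by $CN^d$ and vanishes unless $x,y$ share a cell. The Bramble--Hilbert lemma gives $\|(I-\Pi_N)h\|_2\le CN^{-s}\|h\|_{s,2}$ for integers $s\le\beta+1$.

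\section{Informal discussion of the lower bound}
This section is only a guide to the proof. Write $G=m^{-1}\divo(A\nabla)$, where $A$ need not be symmetric, and let $A$ oscillate at frequency $N$ with amplitude $\ee\approx N^{-\beta}$. The matrix $H$ depends on the local average of $A$. Transitions much longer than $N^{-2}$ depend on its homogenised value, which differs from the average by order $\ee^2$. We arrange for the homogenised matrix to be symmetric to this order while the average is not. The process and its time reversal then have targets $\ee^2$ apart.

There are two ways to tell them apart. Steps shorter than $N^{-2}$ detect the average current if $n\ee^4N^{-2}\gg1$. Pairs of observations in a common cell detect the oscillation if $n^2\ee^4N^{-d}\gg1$. These two conditions give the two terms of the minimum in \eqref{eq:main}. The proof shows that no other test succeeds when both fail.

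\section{Proof of the main results}
\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
\emph{First step: reduction to $D(0)$.}
Use $\lfloor n/4\rfloor$ transitions of step $1/n$ to estimate $\EE_m[\vp\vp^\top]$ and $\bar r$ by the empirical means of $\vp(X)\vp(X)^\top$ and $R\vp(X)$. Call the second one $\widehat r$. Both have mean squared error $O(1/n)$. Indeed, an averaged reward adds a bias of at most $\sup_{s\le1/n}|\br{\sqrt s\,u_s,r}|\le C/n$ to each coordinate.

Together with the estimates of $D(0)$ for all pairs $f,g$, this defines $\widehat H$. We project it on a fixed ball which contains every possible $H$. Let $\widehat\theta$ minimise $|\widehat H\theta-\widehat r|$ over $|\theta|\le M_0$. Comparison with $\theta^*$ gives
\[
\lambda_0|\widehat\theta-\theta^*|\le|H\widehat\theta-\bar r|
\le2M_0|\widehat H-H|+2|\widehat r-\bar r|.
\]
It therefore suffices to estimate $D(0)$, and events of probability $O(1/n)$ may be discarded.

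If $d\ge4\beta+4$, take $t=2^{-p}\min(\tau,n^{-1/(2\beta+1)})$ and use $\sum_i\gamma_i\widehat D(2^it)$, sharing the remaining observations equally. By \eqref{eq:rich}, the mean squared error is at most $C(t^{2\beta}+1/(nt))\le C\mathfrak r(n,\tau)$. From now on $d\le4\beta+3$.

\emph{Second step: the density.}
Let $\widehat m$ be a kernel density estimator based on the starting points of the first step. Take a smooth compactly supported kernel whose moments of orders $1,\dots,\beta$ vanish, and the bandwidth $\ell=n^{-1/(2\beta+d)}\log n$. Bernstein's inequality and a union bound over a grid of polynomial size show that, with probability $1-O(1/n)$,
\[
\|\widehat m-\EE\widehat m\|_{C^j}\le C\ell^{-j}\sqrt{\frac{\log n}{n\ell^d}}\le C\ell^{\beta-j},\qquad 0\le j\le\beta.
\]
By \eqref{eq:ell} and Sobolev embedding, $\|\EE\widehat m\|_{\beta,4}\le C$ and $\|\EE\widehat m-m\|_\infty\le C_q\ell^{\beta-d/q}$ for $q>d$. Since $d\le7\beta$, we have $\beta/(2\beta+d)\ge1/9$. Taking $q$ large proves \eqref{eq:pilot} on this event. We condition on such an $\widehat m$. (If $\widehat m$ is not positive, the method replaces it by $1$.)

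\emph{Third step: summing over the time steps.}
Set $N=n^{2/(4\beta+d)}$ and $M=\min(N,n^{1/d})$, so that $N^d/n^2=N^{-4\beta}$. Let $J$ be the least integer $J\ge p$ with $t_J\le N^{-2}$. Then $2^J\le Cn$, and either $J=p$ or $t_J>N^{-2}/2$. For a small constant $s_0>0$, apply \eqref{eq:stitch} at step $t_j$, on fresh data, with
\[
\nu_j=\big\lfloor c\,n\,2^{-s_0\min(j,J-j)}\big\rfloor,\qquad
N_j=N2^{-3s_0(J-j)},\qquad M_j=\min(N_j,\nu_j^{1/d}),
\]
where $N_j,M_j$ are rounded down to powers of two. Choose $c$ so that $8\sum_j\nu_j\le n/2$, and use $\lfloor n/4\rfloor$ transitions for $\widehat D(\tau)$.

The weights $\bar\gamma_j$ are bounded. By Proposition~\ref{prop:stitch}, the variance of \eqref{eq:est} is at most
\[
\frac C{n\tau}+\frac Cn\sum_j2^{-(1-s_0)j}+\frac{CN^d}{n^2}\sum_j2^{-(3d-2)s_0(J-j)}
\le\frac C{n\tau}+CN^{-4\beta}.
\]
With exact values in place of estimates, \eqref{eq:est} equals $\sum_i\gamma_iD(2^it_J)$, which is within $CN^{-2\beta}$ of $D(0)$. It remains to add the three bias terms of Proposition~\ref{prop:stitch} over $j$.

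The first sums to at most $CN^{-2\beta}\sum_j2^{(3s_0(2\beta+1)-1/2)(J-j)}\le CN^{-2\beta}$ for small $s_0$. The third sums to $O(n^{-1/2})$. Since $M_j\ge cMn^{-3s_0}$, the second sums to at most
\begin{equation}\label{eq:second}
CN^{-2\beta}\;n^{3s_0(2\beta+1)}\log n\;\Big[(N/M)^{2\beta}\big(n^{-1/10}+M^{-1}\big)\Big].
\end{equation}
The bracket decays as a power of $n$. This is clear if $d\le4\beta$, because then $M=N$. If $d=4\beta+i$ with $1\le i\le3$, then $M=n^{1/d}$ and $(N/M)^{2\beta}=n^s$, where
\[
s=\frac{2\beta i}{(4\beta+i)(8\beta+i)}<\min\Big(\frac1{11},\frac3{4d}\Big).
\]
So \eqref{eq:second} is $O(N^{-2\beta})$ for small $s_0$. The mean squared error is at most $C(1/(n\tau)+N^{-4\beta})=C\mathfrak r(n,\tau)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\emph{First step: a process and its time reversal.}
Let $E$ be the matrix with $E_{12}=1=-E_{21}$ and all other entries zero. For a smooth positive density $m$ and a smooth function $\psi$, put
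\begin{equation}\label{eq:family}
A^\pm=mI\mp\psi E,\qquad
G^\pm=\frac1m\divo(A^\pm\nabla)=\Delta+b^\pm\cdot\nabla,\qquad
b^\pm=\frac{\nabla m\pm E\nabla\psi}{m}.
\end{equation}
These generators have invariant density $m$ and are adjoint in $L^2(m)$. Integration by parts gives
\begin{equation}\label{eq:Hpm}
H^\pm_{ij}=\int m\,(\rho\vp_i\vp_j+\nabla\vp_i\cdot\nabla\vp_j)\mp\int\psi\,\nabla\vp_i\cdot E\nabla\vp_j .
\end{equation}
By \ref{A4}, after a permutation of the coordinates, some $\nabla\vp_i\cdot E\nabla v(\cdot,\theta_\circ)$ has a nonzero Fourier coefficient. Hence we can fix $\chi(x)=\cos(k_0\cdot x+\vartheta)$, with $k_0\in2\pi\ZZ^d$, such that
\[
B\theta_\circ\ne0,\qquad\text{where }B_{ij}=\int\chi\,\nabla\vp_i\cdot E\nabla\vp_j .
\]

Take first $m=1$ and $\psi=s\chi$, with $s=c(n\tau)^{-1/2}$. The targets are $\theta_\circ\pm sH_\circ^{-1}B\theta_\circ+O(s^2)$. By Girsanov's theorem and the chain rule, the relative entropy between the two laws of the data is at most $Cn\tau s^2$. For small $c$, Le Cam's two-point argument gives the lower bound $c'/(n\tau)$, for both $\theta^*$ and $H$.

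\emph{Second step: the oscillating family.}
Fix a nonzero real radial Schwartz function $\phi$ whose Fourier transform $\widehat\phi(\xi)=\int\phi(x)e^{-i\xi\cdot x}dx$ is supported in $\{1/2\le|\xi|\le1\}$. Let $N$ be a large integer and $\ee=c_0N^{-\beta}$. Let $\pi_0$ be the uniform law of $\omega\in[-1,1]^{(\ZZ/N\ZZ)^d}$, and define
\[
\mu(x)=\mu_\omega(x)=\ee\sum_{j\in\ZZ^d}\omega_{j\bmod N}\,\phi(Nx-j).
\]
Its Fourier coefficients are $\widehat\mu_q=\ee N^{-d}\widehat\phi(q/N)\sum_{j\bmod N}\omega_je^{-iq\cdot j/N}$, for $q\in2\pi\ZZ^d$. They vanish unless $N/2\le|q|\le N$, and these frequencies are distinct modulo $2\pi N$. The decay of $\phi$ and discrete orthogonality give
\begin{equation}\label{eq:mu}
\|\mu\|_{C^j}\le C_j\ee N^j,\qquad
\|\mu_\omega-\mu_{\omega'}\|_2\le C\ee N^{-d/2}|\omega-\omega'|,\qquad
\EE[\widehat\mu_q\widehat\mu_{q'}]=c_q\mathbf 1_{q+q'=0},
\end{equation}
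where $c_q=\frac13\ee^2N^{-d}\widehat\phi(q/N)^2$. Put $\kappa=\frac2d\sum_qc_q$. Riemann sums and the symmetries of the lattice give
\begin{equation}\label{eq:iso}
\kappa\asymp\ee^2,\qquad \sum_qc_q\frac{qq^\top}{|q|^2}=\frac\kappa2I .
\end{equation}
In \eqref{eq:family} we now take
\begin{equation}\label{eq:choice}
m=1+\mu,\qquad \psi=\chi\,(\mu+\kappa).
\end{equation}
For small $c_0$, we have $1/2\le m\le3/2$ and $\|b^\pm\|_{C^p}\le Cc_0\le1$. The constants $C$ in the divergence bounds below do not depend on $c_0$.

The integral of $\mu$ against a fixed smooth function decays faster than any power of $N$, uniformly in $\omega$. Therefore \eqref{eq:Hpm} gives, uniformly in $\omega$ as $N\to\infty$,
\begin{equation}\label{eq:sep}
H^\pm=H_\circ\mp\kappa B+o(\kappa),\qquad
\theta^{*,\pm}=\theta_\circ\pm\kappa H_\circ^{-1}B\theta_\circ+o(\kappa).
\end{equation}

\emph{Third step: one observation.}
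We give the learner more information by revealing the endpoint of the path lifted to $\RR^d$. A transition of step $t$ then has the density $F_t^{\omega,\pm}(x,y)=m(x)p_t^\pm(x,y)$ on $[0,1)^d\times\RR^d$, where $p_t^\pm$ is the heat kernel of $G^\pm$ on $\RR^d$. The reward is a known function of $x$. Let $\bar F_t^\pm$ be the average of $F_t^{\omega,\pm}$ under $\pi_0$, and define the Hilbert norm
\[
\|F\|_{(t)}^2=t^{d/2}\int_{[0,1)^d}\int_{\RR^d}|F(x,y)|^2e^{|y-x|^2/(3t)}\,dy\,dx .
\]
Lemmas~\ref{lem:lip} and~\ref{lem:hide} below show that, uniformly in $0<t\le1$,
\begin{gather}
\KL(F\,\|\,F')\le C\|F-F'\|_{(t)}^2\quad\text{for all mixtures $F,F'$ of the densities }F_t^{\omega,\pm},\label{eq:kl}\\
\|F_t^{\omega,\pm}-F_t^{\omega',\pm}\|_{(t)}\le C\ee N^{-d/2}|\omega-\omega'|,\label{eq:lip}\\
\|\bar F_t^+-\bar F_t^-\|_{(t)}\le C\ee^2/N.\label{eq:hide}
\end{gather}

\emph{Fourth step: $n$ adaptive observations.}
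We condition on the internal randomness of the method. Let $\PP_\pm$ be the law of the data when $\omega\sim\pi_0$ is drawn once. Let $\bar\PP_\pm$ be their law when $\omega$ is redrawn at each round. By the chain rule, \eqref{eq:kl} and \eqref{eq:hide},
\begin{equation}\label{eq:k1}
\KL(\bar\PP_+\|\bar\PP_-)\le Cn\ee^4N^{-2}.
\end{equation}
Fix a sign and drop it from the notation. Let $\pi_k$ be the posterior law of $\omega$ after $k$ observations under $\PP$. Since $|\omega-\omega'|\le2N^{d/2}$, \eqref{eq:kl} and \eqref{eq:lip} give $\KL(F_t^\omega\|\bar F_t)\le C\ee^2$ for all $\omega$ and $t$. This bounds the conditional mutual information between $\omega$ and each new observation, so that
\[
\EE\,\KL(\pi_k\|\pi_0)\le Ck\ee^2 .
\]
The law $\pi_0$ is a $1$-Lipschitz image of a standard Gaussian. Gaussian concentration and the variational formula for the entropy thus give $|\int h\,d(\pi-\pi_0)|^2\le2\operatorname{Lip}(h)^2\KL(\pi\|\pi_0)$ for every law $\pi$ and real Lipschitz $h$. Testing against unit vectors extends this to Hilbert-valued $h$. With \eqref{eq:kl} and \eqref{eq:lip} we obtain, for every $t\le1$,
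\[
\KL\Big(\int F_t^\omega\,\pi_k(d\omega)\,\Big\|\,\bar F_t\Big)\le C\ee^2N^{-d}\KL(\pi_k\|\pi_0).
\]
For $t=\Delta t_{k+1}$, the left side compares the conditional laws of the next observation under $\PP$ and $\bar\PP$. Taking expectations and summing over $k$ gives
\begin{equation}\label{eq:k2}
\KL(\PP_\pm\|\bar\PP_\pm)\le Cn^2\ee^4N^{-d}.
\end{equation}

Choose $N=\lceil\max(n^{2/(4\beta+d)},n^{1/(4\beta+2)})\rceil$. Then \eqref{eq:k1} and \eqref{eq:k2} are at most $Cc_0^4$. For small $c_0$, Pinsker's inequality and the triangle inequality show that $\PP_+$ and $\PP_-$ are within $1/2$ in total variation. Every test of the sign therefore has an average error probability of at least $1/4$. By \eqref{eq:sep}, an estimate of $\theta^*$ or $H$ with error less than $c\kappa$ determines the sign. The risk is thus at least
\[
c\kappa^2\asymp N^{-4\beta}\asymp\min\big\{n^{-8\beta/(4\beta+d)},\,n^{-2\beta/(2\beta+1)}\big\}.
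\]
Together with the first step, this proves the theorem. \qed

\subsection{Proofs of Proposition~\ref{prop:add} and Corollary~\ref{cor:td}}
\begin{proof}[Proof of Proposition~\ref{prop:add}]
Use the family \eqref{eq:choice} with $N=\lceil n^{1/(4\beta+2)}\rceil$. Consider one entry at which $B$ is nonzero, and let $\mathcal E$ be the risk for this entry. By \eqref{eq:sep},
\[
c\kappa\le2\sqrt{\mathcal E}+\big|\EE_{\PP_+}\widehat H-\EE_{\PP_-}\widehat H\big|
=2\sqrt{\mathcal E}+\Big|\sum_k\int\Phi_k\,(\bar F^+_{\Delta t_k}-\bar F^-_{\Delta t_k})\Big|.
\]
We may centre each $\Phi_k$ under $b=0$, $a=I$. The transition density of this process dominates $ct^{-d/2}e^{-|y-x|^2/(3t)}$, and under it $\sum_k\Var\Phi_k\le\mathcal E$. By the Cauchy--Schwarz inequality and \eqref{eq:hide}, the last sum is at most $C\ee^2N^{-1}\sqrt{n\mathcal E}\le C\sqrt{\mathcal E}$. Hence $\mathcal E\ge c\kappa^2$.
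\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:td}]
By Proposition~\ref{prop:reg}, the conditional mean of $\delta_k\vp(X_k)$ is $H(\theta_k-\theta^*)+O(\Delta t_k)$. Its second moment is $O(1/\Delta t_k)$. As in \cite{KB}, $y_k=\EE|\theta_k-\theta^*|^2$ then satisfies
\[
y_{k+1}\le(1-\lambda_0\alpha_k)y_k+C\alpha_k\Delta t_k^2+C\alpha_k^2/\Delta t_k .
\]
Thus $(k+1)y_{k+1}\le ky_k+C(k+1)^{-2/3}$, and $y_n\le Cn^{-2/3}$. The second statement follows from \eqref{eq:main}.
\end{proof}

\section{Technical results}
\subsection{Proof of Proposition~\ref{prop:reg}}\label{app:reg}
Since $G^*m=0$, we have
\[
f_*:=G^*(mf)=\divo(ma\nabla f)+(a\nabla m+\tilde bm)\cdot\nabla f .
\]
This is bounded in $W^{p,4}$ by \eqref{eq:ell}, while $Gg$ is bounded in $C^p$. Moreover,
\[
\sqrt t\,u_t=\int_0^tP_s^*f_*\,ds,\qquad \sqrt t\,w_t=\int_0^tP_sGg\,ds .
\]
The operator $P_s$ contracts $L^\infty$ and $L^{4/3}(m)$, so $P_s^*$ is bounded on $L^4$. This proves the first bound in \eqref{eq:reg}. The second follows from the Cauchy--Schwarz inequality in $s$ and \eqref{eq:energy}. The third follows from $\|P_tg\|_{p+2,2}\le C(\|P_tGg\|_{p,2}+\|P_tg\|_2)\le C$.

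Let $\Psi(t)=\br{mf,P_tg}$. Then $\Psi''(t)=\br{f_*,P_tGg}$ is bounded, which gives $|D(t)-D(0)|\le Ct$. Next, $G$ maps $W^{j,2}$ boundedly to $W^{j-2,2}$ for $1\le j\le p+2$, and $G^*$ does so for $1\le j\le p+1$. By duality, $G$ does so for all $1-p\le j\le p+2$. Hence $G^i:W^{p,2}\to W^{-p,2}$ is bounded for $0\le i\le p$, and
\[
|\Psi^{(i+2)}(t)|=|\br{f_*,G^iP_tGg}|\le C,\qquad 0\le i\le p.
\]
By Taylor's formula, $D(t)$ is a polynomial of degree at most $p$ with constant term $D(0)$, up to $O(t^{p+1})$. This proves \eqref{eq:rich}. \qed

\subsection{Proof of Proposition~\ref{prop:stitch}}
Write $u=u_t$, $w=w_t$ and $\eta=1-m/\widehat m$. Let $\Pi^l$ be the projection with kernel $K^l$. Since $\Pi^lw^{l-1}=w^{l-1}$,
\begin{equation}\label{eq:rec}
w^l=\Pi^l\big((1-\eta)w+\eta w^{l-1}\big)+\xi^l,
\end{equation}
where the $\xi^l$ are martingale differences. Put $s_l=\sup_x\EE[w^l(x)^2]$. By \eqref{eq:UY},
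\[
\EE[\xi^l(x)^2]\le\frac C\nu(1+s_{l-1})\int K^l(x,y)^2dy,\qquad
\EE\br{h,\xi^l}^2\le\frac C\nu(1+s_{l-1})\|h\|_2^2 .
\]

\emph{First step: the variance.}
We have $\sup_x\int|K^l(x,y)|\,dy\le C$. Induction in \eqref{eq:rec} therefore gives $s_l\le C(t+M^d/\nu)\le C$ for $l\le6$, and $s_7\le C(t+N^d/\nu)$. Given $w^7$, the mean of $\widehat Q$ is $\br{u,w^7}$. The expectation of its conditional variance is at most $s_7\EE[U^2]/\nu$. Unrolling \eqref{eq:rec} gives $\br{u,w^7-\EE w^7}=\sum_l\br{h_l,\xi^l}$, where the $h_l$ are deterministic and $\|h_l\|_2\le\|u\|_2\le C\sqrt t$. This sum has variance at most $Ct/\nu$, and the variance bound follows.

\emph{Second step: the coarse iterates.}
The errors $e_l=w-\EE w^l$ satisfy $e_0=w$ and $e_l=(I-\Pi^l)w+\Pi^l(\eta e_{l-1})$. By \eqref{eq:reg} and \eqref{eq:pilot},
\begin{equation}\label{eq:e6}
\|e_6\|_2\le2\|(I-\Pi_M)w\|_2+Cn^{-3/5}
\le CM^{-\beta}\min\Big(1,\frac1{M\sqrt t}\Big)+Cn^{-3/5}.
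\end{equation}
The recursion also gives
\begin{equation}\label{eq:orth}
\Pi_M((1-\eta)e_6)=\Pi_M(\eta(e_5-e_6))=(\Pi_M\eta)^6(e_0-e_1),
\end{equation}
and the norm of the right side is at most $Cn^{-3/5}$.

\emph{Third step: the bias.}
We have
\[
Q-\EE\widehat Q=\br{u,e_7}
=\br{(I-\Pi_N)u,(I-\Pi_N)w}+\br{(\Pi_N-I)u,\eta e_6}+\br{\eta u,e_6}.
\]
The first term is at most $CN^{-2\beta}\min(1,1/(N\sqrt t))$. The second is at most $Cn^{-1/10}M^{-\beta}\|e_6\|_2$. For the third, put $h=u\eta/(1-\eta)=u(\widehat m/m-1)$. By \eqref{eq:prod}, \eqref{eq:ell}, \eqref{eq:reg} and \eqref{eq:pilot}, $\|h\|_{\beta,2}\le C(n^{-1/10}+\sqrt t)$. Splitting $h$ into $(I-\Pi_M)h$ and $\Pi_Mh$, and using \eqref{eq:orth}, we get
\[
|\br{\eta u,e_6}|=|\br{h,(1-\eta)e_6}|
\le CM^{-\beta}(n^{-1/10}+\sqrt t)\|e_6\|_2+Cn^{-3/5}.
\]
Inserting \eqref{eq:e6} proves the bias bound. \qed

\subsection{Dependence of the transition density on the oscillation}
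From here on we use the notation of Appendix~\ref{app:lower}.

\begin{lemma}\label{lem:lip}
Inequalities \eqref{eq:kl} and \eqref{eq:lip} hold for $0<t\le1$.
\end{lemma}
\begin{proof}
\emph{First step: Gaussian bounds.}
Let $h_t$ be the kernel of $e^{t\Delta}$, and $g_t(y)=(5\pi t)^{-d/2}e^{-|y|^2/(5t)}$, so that $g_s*g_t=g_{s+t}$. For $\|b\|_\infty\le1$, the heat kernel of $\Delta+b\cdot\nabla$ is given by the Duhamel series
\[
p_t^b=\sum_{j\ge0}t^j\int_{s_0+\dots+s_j=1}h_{ts_0}\circ(b\cdot\nabla h_{ts_1})\circ\dots\circ(b\cdot\nabla h_{ts_j})\,ds,
\]
where $\circ$ is composition of kernels. Each of $h_s$, $s\partial_sh_s$, $\sqrt s\,\nabla h_s$ and $s^{3/2}\partial_s\nabla h_s$ is bounded by $Cg_s$. So the $j$th term, and its images under $\sqrt t\,\nabla_x$ and $t\partial_t$, are bounded by
\[
C^{j+1}g_t(y-x)\int\prod_{i=0}^js_i^{-1/2}ds=\frac{C^{j+1}\pi^{(j+1)/2}}{\Gamma((j+1)/2)}\,g_t(y-x),
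\]
which is summable in $j$. Put $\cK_t^\pm(x,y)=p_t^\pm(x,y)/m(y)$. Adjointness gives $\cK_t^+(x,y)=\cK_t^-(y,x)$. Hence, for either sign,
\begin{equation}\label{eq:gauss}
|\cK_t|+\sqrt t\,|\nabla_x\cK_t|+\sqrt t\,|\nabla_y\cK_t|+t|\partial_t\cK_t|\le Cg_t(y-x).
\end{equation}

The Girsanov densities of the drifts $b$ and $-b$ have product $\exp(-\frac12\int_0^t|b|^2)\ge e^{-1/2}$. The Cauchy--Schwarz inequality, conditionally on the endpoint, gives $p_t^b\,p_t^{-b}\ge e^{-1/2}h_t^2$. Therefore $p_t^b\ge ch_t^2/g_t\ge ct^{-d/2}e^{-|y-x|^2/(3t)}$. This lower bound passes to mixtures, and \eqref{eq:kl} follows from $\KL(F\|F')\le\int(F-F')^2/F'$.

\emph{Second step: the derivative in $\omega$.}
Let a dot denote differentiation along the segment from $\omega$ to $\omega'$. Then $|\dot m|+|\dot A|\le Ce$, with $e=|\mu_\omega-\mu_{\omega'}|$. The Laplace transform of $\cK_t$ is the kernel of $(zm-\divo A\nabla)^{-1}$. Differentiating this inverse gives
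\begin{align*}
\dot\cK_t(x,y)={}&-\int_0^t\!\!\int\nabla_{x'}\cK_s(x,x')\cdot\dot A(x')\nabla_{x'}\cK_{t-s}(x',y)\,dx'ds\\
&-\partial_t\Big[t\int_0^1\!\!\int\cK_{st}(x,x')\,\dot m(x')\,\cK_{(1-s)t}(x',y)\,dx'ds\Big].
\end{align*}
By \eqref{eq:gauss},
\[
|\dot\cK_t(x,x+y)|\le C\int_0^1\frac{ds}{\sqrt{s(1-s)}}\int g_{st}(x')\,e(x+x')\,g_{(1-s)t}(y-x')\,dx' .
\]
For fixed $y$, Minkowski's inequality bounds the $L^2(\TT^d)$ norm in $x$ by $C\|e\|_2\,g_t(y)$. Since $F_t(x,y)=m(x)\cK_t(x,y)m(y)$, the same bound holds for $\dot F_t(x,x+y)$. Finally, $t^{d/2}\int g_t(y)^2e^{|y|^2/(3t)}dy\le C$ because $2/5>1/3$. Thus $\|\dot F_t\|_{(t)}\le C\|e\|_2$, and \eqref{eq:lip} follows from \eqref{eq:mu}.
\end{proof}

\subsection{Cancellation of the current at all time steps}
\begin{lemma}\label{lem:hide}
Inequality \eqref{eq:hide} holds for $0<t\le1$.
\end{lemma}
\begin{proof}
\emph{First step: from the weighted norm to operators.}
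For $\zeta=\xi-i\lambda\in\mathbb C^d$, let $F^\zeta$ be the operator on $L^2(\TT^d)$ given by $F^\zeta h(x)=\int_{\RR^d}F(x,y)e^{i\zeta\cdot(y-x)}h(y)\,dy$. Take $\xi$ uniform on $[0,2\pi)^d$ and, independently, $\lambda\sim\mathcal N(0,I/(6t))$. Parseval's identity in $\xi$ and the formula $\EE e^{2\lambda\cdot y}=e^{|y|^2/(3t)}$ give
\begin{equation}\label{eq:hs}
\|F\|_{(t)}^2=t^{d/2}\,\EE_{\xi,\lambda}\|F^\zeta\|_{\rm HS}^2,
\end{equation}
where HS denotes the Hilbert--Schmidt norm. Put $\nz=\nabla+i\zeta$. For $F=F_t^{\omega,\pm}$ we have $F^\zeta=m\exp(t\,m^{-1}\nz\cdot A^\pm\nz)$, whose Laplace transform is
\[
\sW^\pm(z)=m\,(zm-\nz\cdot A^\pm\nz)^{-1}m .
\]

Index the Fourier basis by $k\in\zeta+2\pi\ZZ^d$, so that $\nz$ acts as $ik$. Dot products are bilinear, and $|k|$ is the Hermitian norm. The free resolvent $\sR=(z-\nz\cdot\nz)^{-1}$ has the symbol $\sR(k)=(z+k\cdot k)^{-1}$. Put $L(z)=\Re z+|\Im z|/4$, and consider
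\[
\mathcal Z=\{z:\ L(z)\ge\tfrac54|\lambda|^2+1/t\}.
\]
We have $L(-k\cdot k)\le\frac98|\lambda|^2-\frac12|\Re k|^2$, and $L$ is $2$-Lipschitz. So on $\mathcal Z$ we have $|z|\ge1/(2t)$ and $|z+k\cdot k|\ge|k|^2/16$. With $\br k=(|z|+|k|^2)^{1/2}$, it follows that
\begin{equation}\label{eq:symb}
|\sR(k)|\le C\br k^{-2},\qquad \sum_k\br k^{-2j}\le C_j|z|^{d/2-j}\quad(j>d/2).
\end{equation}
We will prove that, uniformly in $\zeta$, $t$ and $z\in\mathcal Z$,
\begin{equation}\label{eq:goal}
\big\|\partial_z^d\,\EE_\omega(\sW^+-\sW^-)(z)\big\|_{\rm HS}\le C\ee^2N^{-1}|z|^{d/4-d-1}.
\end{equation}
This suffices. Indeed, the next step shows that $\sW^\pm$ is holomorphic on $\mathcal Z$, with norm $O(1/|z|)$. Laplace inversion and $d$ integrations by parts give $F^\zeta=\frac{(-t)^{-d}}{2\pi i}\int_{\partial\mathcal Z}e^{tz}\partial_z^d\sW^\pm\,dz$. Since $\int_{\partial\mathcal Z}|e^{tz}||dz|\le Ct^{-1}e^{5t|\lambda|^2/4}$, \eqref{eq:goal} implies
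\[
\|(\bar F_t^+-\bar F_t^-)^\zeta\|_{\rm HS}\le C\ee^2N^{-1}t^{-d/4}e^{5t|\lambda|^2/4}.
\]
Now \eqref{eq:hs} and $\EE e^{5t|\lambda|^2/2}=6^{d/2}$ give \eqref{eq:hide}.

\emph{Second step: the terms of order three and higher.}
Introduce a complex parameter $s$, with $m=1+s\mu$ and $\psi=\chi(s\mu+s^2\kappa)$. Then
\[
zm-\nz\cdot A^\pm\nz=\sR^{-1}-s\mathsf U\mp s\mathsf V_{\chi\mu}\mp s^2\kappa\mathsf V_\chi,
\]
where $\mathsf U=\nz\cdot\mu\nz-z\mu$ and $\mathsf V_h=-\nz\cdot hE\nz=(E\nabla h)\cdot\nz$. Let $S$ be the multiplier $\br k^{-1}$. By \eqref{eq:symb}, $S\sR^{-1}S$ has a uniformly bounded inverse. Also $\|S\mathsf US\|\le C\ee$ and $\|S\mathsf V_hS\|\le C\|h\|_\infty$. For $|s|\le c/\ee$, a Neumann series therefore gives
\[
T:=(zm-\nz\cdot A^\pm\nz)^{-1}=S\,T'S,\qquad \|T'\|\le C,
\]
holomorphically in $s$ and $z$. We have $\partial_z^d\sW^\pm=(-1)^dd!\,m(Tm)^{d+1}$, which contains $2d+2$ factors $S$. H\"older's inequality for Schatten norms gives
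\[
\|\partial_z^d\sW^\pm\|_{\rm HS}\le C\Big(\sum_k\br k^{-4d-4}\Big)^{1/2}\le C|z|^{d/4-d-1}.
\]
By Cauchy's estimate in $s$, the terms of order at least three contribute at most $C\ee^3|z|^{d/4-d-1}$ at $s=1$. This is within the bound \eqref{eq:goal}, because $\ee\le1/N$.

\emph{Third step: the terms of order at most two.}
Only terms which are odd in the sign remain in $(\sW^+-\sW^-)/2$. The coefficient of $s$ is $\sR\mathsf V\sR$, with $\mathsf V=\mathsf V_{\chi\mu}$, and it has mean zero. The coefficient of $s^2$ is
\[
\mathsf X=\mu\sR\mathsf V\sR+\sR\mathsf V\sR\mu+\sR\mathsf U\sR\mathsf V\sR+\sR\mathsf V\sR\mathsf U\sR+\kappa\sR\mathsf V_\chi\sR .
\]
Let $J=E\nabla(\chi\mu)$. It is divergence free, so $\mathsf V=J\cdot\nz=\nz\cdot J$ as operators. The product rule gives $\mathsf U\sR=-\mu+(\nabla\mu\cdot\nz)\sR$ and $\sR\mathsf U=-\mu-\sR(\nz\cdot\nabla\mu)$, where $\nabla\mu$ acts by multiplication. Hence
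\[
\mathsf X=\sR\Big[(\nz\cdot J)\,\sR\,(\nabla\mu\cdot\nz)-(\nz\cdot\nabla\mu)\,\sR\,(J\cdot\nz)+\kappa\mathsf V_\chi\Big]\sR .
\]
This is linear in $\chi$, so it is enough to treat $\chi=e^{ik_0\cdot x}$. Write $k'=k+k_0$, $l=k+q$ and $l'=k'+q$. By the covariance formula in \eqref{eq:mu}, $\EE_\omega\mathsf X$ maps the mode $k$ to the mode $k'$, with the coefficient
\[
\sR(k)\sR(k')\Big[\sum_qc_q\Sigma_q-\kappa\,k\cdot Ek_0\Big],\quad
\Sigma_q=(k\cdot El')(q\cdot k')\sR(l')-(k'\cdot El)(q\cdot k)\sR(l).
\]
Define
\[
\Sigma_q^0=\frac{(k\cdot Eq)(q\cdot k_0)-(k_0\cdot Eq)(q\cdot k)}{|q|^2}.
\]
By \eqref{eq:iso}, $\sum_qc_q\Sigma_q^0=\kappa\,k\cdot Ek_0$. This is the cancellation for which $\kappa$ was chosen. The coefficient therefore equals $\sum_qc_q\,\Xi_q(k)$, with $\Xi_q(k)=\sR(k)\sR(k')(\Sigma_q-\Sigma_q^0)$.

\emph{Fourth step: bounding $\Xi_q$.}
We use the three identities
\begin{gather*}
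(k\cdot El')(q\cdot k')-(k'\cdot El)(q\cdot k)=|q|^2\Sigma_q^0+(k\cdot Ek_0)\,q\cdot(k+k'),\\
|q|^2\sR(l)-1=-\sR(l)\big(\sR(k)^{-1}+2k\cdot q\big),\qquad
\sR(l')-\sR(l)=-\sR(l)\sR(l')\,k_0\cdot(l+l').
\end{gather*}
They give
\begin{align*}
\Xi_q(k)={}&\big[(k\cdot Ek_0)\,q\cdot(k+k')-2\Sigma_q^0\,k\cdot q\big]\,\sR(k)\sR(k')\sR(l)\\
&-(k\cdot El')(q\cdot k')\big(k_0\cdot(l+l')\big)\,\sR(k)\sR(k')\sR(l)\sR(l')\\
&-\Sigma_q^0\,\sR(k')\sR(l).
\end{align*}
Since $k_0$ is fixed and $|z|\ge1/2$, we have $\br{k'}\asymp\br k$, $\br{l'}\asymp\br l$ and $|\Sigma_q^0|\le C\br k$. By \eqref{eq:symb}, the first two lines are bounded by $CN\br k^{-2}\br l^{-2}$, and the third by $C\br k^{-1}\br l^{-2}$. When $c_q\ne0$ we have $|k|+|l|\ge N/2$, so $\br k\br l\ge cN|z|^{1/2}$. Each line is therefore at most $C/(N|z|)$.

The variable $z$ enters only through the factors $\sR$, and $\partial_z\sR=-\sR^2$. Consequently
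\[
|\partial_z^d\,\Xi_q(k)|\le\frac C{N|z|}\big(\br k^{-2d}+\br{k+q}^{-2d}\big).
\]
By \eqref{eq:symb}, the $\ell^2$ norm in $k$ of the right side is at most $CN^{-1}|z|^{d/4-d-1}$, uniformly in $q$. The Hilbert--Schmidt norm of a weighted shift is the $\ell^2$ norm of its weights, and $\sum_qc_q\le C\ee^2$. This proves \eqref{eq:goal} and the lemma.
\end{proof}

\end{document}
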